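# How Monotone Is Gradient Descent? A Sharp $\sqrt{\log T}$ Law for Basis Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far the monotone learning of basis coefficients, proposed by Ma, Guo, and Fattahi (2022), extends beyond orthonormal features. Their general theorem requires an orthonormal function basis whose coefficients satisfy *gradient independence* and *gradient dominance*. We study power-parameterized models, in which both conditions hold exactly, but allow arbitrarily correlated features. On a regression problem with three data points, gradient descent (GD) with a constant step-size and small initialization converges to the true model. Yet in **every** orthonormal basis, two of the three coefficients swing by half the norm of the true model $\Omega(\sqrt{\log T})$ times in $T$ iterations. We prove that this is the worst case. For any features, depth, and smooth convex loss, and any stable step-size, the quadratic variation of the residual is at most a universal constant times $\sqrt{\log T}$ times the initial loss. The same sharp law governs the gradients of GD on smooth convex functions.

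## 1 Introduction

With a small step-size, gradient descent (GD) lowers the loss at every iteration. The loss is only one number, however, and a model may gain and lose the same component many times while the loss falls. How often can GD unlearn what it has learned? The usual descent inequality bounds the length of a $T$-step trajectory by $O(\sqrt T)$, and so permits order $\sqrt T$ large reversals.

Ma, Guo, and Fattahi (2022) proposed a much more orderly picture: the coefficients of the model in a suitable orthonormal function basis are almost monotone. They proved convergence when the coefficients have mutually orthogonal gradients (*gradient independence*) whose norms are at least a power of the coefficients (*gradient dominance*). They also analyzed matrix and tensor factorization with isotropic inputs, and observed near-monotonicity for deep networks in a basis computed after training.

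Two simple cases support this picture. In a linear model with correlated features, the eigenbasis of the kernel is monotone. If the features are orthonormal and each coefficient is a power of its own parameter, the features themselves are a monotone basis. The first case beyond these combines power-parameterized coefficients with correlated features. Individual weights can then switch on and off (Pesme and Flammarion, 2023), but this does not exclude a better basis, nor does it say how much the predictions oscillate. We settle this case with matching upper and lower bounds.

**Motivating example:** On three data points, a model is a vector in $\mathbb R^3$. The best fit to a target $f^\star$ by a single feature lies on the sphere with diameter $[0,f^\star]$. Place $m$ such fits along a helix on this sphere, about $m^{-1/2}$ apart. Moving from one fit to the next needs to lower the loss by only about $1/m$, so the helix can make about $\sqrt m$ turns before the loss halves. We scale the features so that GD visits the fits in order. Discarded features stay negligible because each visit is shorter than the previous one by a constant factor. The run therefore takes $T=e^{O(m)}$ iterations and makes $\Omega(\sqrt{\log T})$ turns, which no change of basis can remove.

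### 1.1 Main Contributions

- **Oscillation in every basis:** At every depth, we construct a problem on which GD converges to the true model, although every orthonormal basis has coefficients with $\Omega(\sqrt{\log T})$ large swings. The step-size is constant, and the basis may depend on the entire trajectory.

- **A matching upper bound:** For every set of features, every coefficient in every orthonormal basis makes $O(\sqrt{\log T})$ large swings. The constant is independent of dimension, depth, and conditioning. To our knowledge, no bound with this uniformity was known to improve on $O(\sqrt T)$.

- **Applications:** For diagonal linear networks with initialization scale $\alpha$, the worst-case number of swings over the entire run is $\Theta(\sqrt{\log\log(1/\alpha)})$ at depth two and $\Theta(\sqrt{\log(1/\alpha)})$ at larger depths. The upper bound covers cross-entropy loss and mirror descent. We also obtain the sharp law for GD on smooth convex functions.

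## 2 General Framework: Correlated Basis Functions

Let $\mathcal H=L^2(\mathcal D)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix an integer depth $l\ge2$ and an arbitrary *dictionary* $\psi_1,\dots,\psi_m\in\mathcal H$. We consider the model

$$
f_\theta=\sum_{j=1}^m\beta_j(\theta)\psi_j,\qquad \beta_j(\theta)=\theta_j^l/l,\qquad \theta\ge0. \tag{1}
$$

Here $\langle\nabla\beta_i,\nabla\beta_j\rangle=0$ for $i\ne j$, and $\|\nabla\beta_j\|=(l\beta_j)^\gamma$ with $\gamma=1-1/l$. Thus gradient independence and gradient dominance hold exactly, but the $\psi_j$ need not be orthonormal.

The loss is $\mathcal L(\theta)=R(f_\theta)$, where $R:\mathcal H\to[0,\infty)$ is convex with 1-Lipschitz gradient. The *residual* is $r_\theta=-\nabla R(f_\theta)$. Our main case is the $\ell_2$-loss $R(f)=\frac12\|f-f^\star\|^2$, for which $r_\theta=f^\star-f_\theta$. The Jacobian is $J_\theta v=\sum_jv_j\theta_j^{l-1}\psi_j$, so $\nabla\mathcal L(\theta)=-J_\theta^*r_\theta$. A subscript $t$ denotes evaluation at $\theta_t$. From an initial point with positive entries, GD takes the form

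$$
\theta_{t+1,j}=\theta_{t,j}+\eta\,\theta_{t,j}^{l-1}c_{t,j},\qquad c_{t,j}=\langle\psi_j,r_t\rangle. \tag{GD}
$$

**Definition 1 (Swings and quadratic variation).** A real sequence $(a_t)$ makes $N$ *swings of size* $\lambda$ if there are times $t_0<\dots<t_N$ such that the increments $a_{t_k}-a_{t_{k-1}}$ alternate in sign and have absolute value at least $\lambda$. The *quadratic variation* of a sequence $(x_t)$ in a Hilbert space is

$$
V_T(x)=\max_{n,\ 0\le t_0<\dots<t_n\le T}\ \sum_{k=1}^n\|x_{t_k}-x_{t_{k-1}}\|^2 .
$$

If $\|\phi\|=1$, the coefficient $\langle f_t,\phi\rangle$ makes at most $V_T(f)/\lambda^2$ swings of size $\lambda$ by time $T$. If all coefficients in some orthonormal basis are monotone, then $V_T(f)=\|f_T-f_0\|^2$. Hence $V_T$ measures a failure of monotonicity that is independent of the basis.

**Example 1 (Diagonal linear networks).** Model (1) is a weight-tied diagonal linear network of depth $l$. The untied two-layer network $\sum_ju_jv_j\psi_j$ is also covered. The orthogonal change of variables $(u_j\pm v_j)/\sqrt2$ turns it into (1) with $l=2$ and dictionary $\{\pm\psi_j\}$. At this depth the signs of the parameters are irrelevant, and zero parameters can be deleted.

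**Example 2 (Matrix and tensor factorization).** Let $f_U(X)=\frac12\langle UU^\top,X\rangle$ with $X=\operatorname{Diag}(\psi_1(x),\dots,\psi_m(x))$. Under GD on $U$ with a stable step-size, the row norms of $U$ follow (GD) with $l=2$. Similarly, let $f_U(\mathsf X)=\frac1l\langle\sum_ju_j^{\otimes l},\mathsf X\rangle$ with $\mathsf X=\sum_j\psi_j(x)e_j^{\otimes l}$. An aligned initial point $u_j=\theta_je_j$ stays aligned, and $\theta$ follows (GD).

**Assumption 1 (Stable step-size).** For all $0\le t\le T$ and $1\le j\le m$,

$$
\eta\|J_t\|^2\le\tfrac1{10},\qquad \eta\, l\,\theta_{t,j}^{l-2}|c_{t,j}|\le\tfrac1{10}.
$$

Our upper bound rests on the following inequality.

**Proposition 1 (Forward averages).** *Under Assumption 1, $\mathcal L_0\ge\dots\ge\mathcal L_{T+1}$, and for $0\le s<t\le T+1$,*

$$
\frac1{t-s}\sum_{u=s}^{t-1}\|r_u-r_s\|^2\le7(\mathcal L_s-\mathcal L_t).
$$

The residual may move far from $r_s$ while the loss hardly changes, but only for a small fraction of the time elapsed since $s$. A swing that lowers the loss very little therefore forces the next such swing onto a much shorter time scale. There are only $\log T$ scales, and balancing them against the available loss gives our first theorem.

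**Theorem 1 (Upper bound in every basis).** *Under Assumption 1, for $T\ge1$,*

$$
V_T(r)\le1540\,\mathcal L_0\sqrt{\log_2(T+1)} .
$$

*In particular, for the $\ell_2$-loss, every coefficient of $f_t$ in every orthonormal basis makes at most $770\,\lambda^{-2}\|f_0-f^\star\|^2\sqrt{\log_2(T+1)}$ swings of size $\lambda$ by time $T$.*

To state the lower bound, define

$$
z(\xi)=\begin{cases}\log(1/\xi),&l=2,\\ \xi^{2-l}/(l-2),&l\ge3.\end{cases}
$$

We say that $\theta_0$ has *level* $S$ if $|z(\theta_{0,j})-S|\le\sqrt S$ for every $j$. For example, $\alpha^{1/l}\mathbf 1$ has level $S=z(\alpha^{1/l})$. This is of order $\log(1/\alpha)$ when $\gamma=1/2$, and $\alpha^{-(2\gamma-1)}$ otherwise. These are the two time scales in Theorem 1 of Ma et al. (2022).

An instance with the $\ell_2$-loss is *normalized* if $\|f^\star\|=1$, the target is a nonnegative combination of the $\psi_j$, and

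$$
\|\psi_j\|\le4,\qquad \langle\psi_j,f^\star\rangle\ge1/4\qquad\text{for all }j.
$$

**Theorem 2 (Lower bound in every basis).** *For each $l\ge2$ there is a constant $C_l$ with the following property. Let $\mathcal D$ be uniform on three points, let $N\ge1$ be an integer, and let $0<\eta\le10^{-5}l^{-2}$. There is a normalized instance with $m=10^4N^2$ such that GD, from any initial point of level $S\ge\exp(C_lN^2)$, satisfies:*

- *Assumption 1 holds at all times, $\mathcal L_0\le2$, and $\|f_t-f^\star\|^2\le5S/(\eta t)$ for $t\ge1$.*
- *In every orthonormal basis of $\mathcal H$, at least two of the three coefficients make $N$ swings of size $1/2$ within $T=\lfloor2S/\eta\rfloor$ iterations.*

For fixed $l$ and $\eta$ and any large $T$, take $S=\eta T/2$ and $N=\lfloor\sqrt{\log S/C_l}\rfloor$. Then $V_T(f)\ge N/4=\Omega(\mathcal L_0\sqrt{\log T})$, so Theorem 1 is sharp at every depth.

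**What do these theorems say about monotone learning?** Theorem 2 applies to every basis chosen in hindsight, including an eigenbasis of the conjugate kernel after training. It leaves room for one monotone coefficient, such as the one along $f^\star$. Theorem 1 shows that the failure is nevertheless mild. Its step-size condition bounds the two terms of the Hessian $J^*(\nabla^2R)J-(l-1)\operatorname{Diag}(\theta_j^{l-2}c_j)$, and does not shrink with the initialization scale. Neither theorem concerns general deep networks.

One might hope that small pairwise correlations would restore monotonicity. They do not.

**Proposition 2 (Incoherent dictionaries).** *Let $l=2$, let $N,\eta,S,T$ be as in Theorem 2, and let $\mu>0$. On a larger finite input space, there is a linearly independent dictionary whose pairwise cosines have absolute value at most $\mu$, and a realizable target, with the following property. From an initial point with equal entries, GD on the $\ell_2$-loss satisfies Assumption 1, $\mathcal L_0\le2$, and $V_T(f)\ge N/4$.*

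We leave open whether the same lower bound holds when the Gram matrix is close to the identity in operator norm.

## 3 Applications

We first express the law in terms of the initialization scale. We then turn to matrix factorization, other losses and algorithms, and convex minimization.

### 3.1 Diagonal Linear Networks

For an orthonormal basis $\Phi$ of $\mathcal H$, let $N(\Phi)$ be the largest number of swings of size $1/2$ that one coefficient makes during the entire run.

**Theorem 3.** *Fix $l\ge2$ and $0<\eta\le10^{-5}l^{-2}$. Let $\theta_0=\alpha^{1/l}\mathbf 1$ and $S=z(\alpha^{1/l})$. As $\alpha\to0$, the suprema of both $\min_\Phi N(\Phi)$ and $\max_\Phi N(\Phi)$ over normalized instances with $m\le\sqrt S/4$ are*

$$
\Theta\big(\sqrt{\log\log(1/\alpha)}\big)\ \text{ if }l=2,\qquad \Theta\big(\sqrt{\log(1/\alpha)}\big)\ \text{ if }l\ge3 .
$$

In the worst case, the best basis thus gains only a constant factor over an arbitrary one. The theorem also shows that the very small initialization in Theorem 2 is necessary for this class of instances.

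### 3.2 Symmetric Matrix Factorization

Ma et al. (2022) prove incremental learning for symmetric matrix factorization with isotropic inputs and small Gaussian initialization. Without isotropy, neither random initialization nor overparameterization prevents oscillation.

**Proposition 3.** *Consider the matrix model of Example 2 with the dictionary, target, and step-size of Theorem 2 for $l=2$. Let $U_0=\sqrt\alpha B$, where $B\in\mathbb R^{m\times r'}$ has independent standard normal entries. If $S=\frac12\log(1/\alpha)\ge\exp(C_2N^2)$, both conclusions of Theorem 2 hold with probability at least $1-2mr'e^{-\sqrt S}$.*

### 3.3 Cross-Entropy Loss and Mirror Descent

The multiclass cross-entropy risk is nonnegative and convex on vector-valued $L^2(\mathcal D)$. Its gradient, $\operatorname{softmax}(f(x))-\mathbb P(y=\cdot\mid x)$, is 1-Lipschitz. Theorem 1 therefore bounds the quadratic variation of the predicted class probabilities. For model (1), this addresses the extension to other losses suggested by Ma et al. (2022).

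The bound also holds for mirror descent. Let $F(x)=R(Ax)$ for a linear map $A:\mathbb R^m\to\mathcal H$. Let $\Psi$ be a convex potential on a convex set $K$, and write $D_\Psi$ and $D_F$ for the Bregman divergences. Consider

$$
x_{t+1}\in\arg\min_{x\in K}\{\eta\langle\nabla F(x_t),x\rangle+D_\Psi(x,x_t)\},\qquad x_0\in K,
$$

where the iterates exist and $\Psi$ is differentiable at each of them.

**Proposition 4.** *If $\eta D_F\le D_\Psi$, then $r_t=-\nabla R(Ax_t)$ satisfies $V_T(r)\le440\,F(x_0)\sqrt{\log_2(T+1)}$ for $T\ge1$.*

### 3.4 Smooth Convex Minimization

The norm of the gradient is nonincreasing along GD on a smooth convex function. Our last theorem determines how much the gradient itself can vary.

**Theorem 4.** *Let $F$ be convex with 1-Lipschitz gradient on a Hilbert space. Let $g_t=\nabla F(x_t)$ and $x_{t+1}=x_t-\eta g_t$, where $0<\eta\le1$. Then, for $T\ge1$,*

$$
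V_T(g)\le440\,\|g_0\|^2\sqrt{\log_2(T+1)} .
$$

*Conversely, for every large $T$ there is such an $F$ on $\mathbb R^3$, attaining its minimum, and a run with $\eta=1$ for which $V_T(g)\ge c\|g_0\|^2\sqrt{\log T}>0$. Here $c$ is universal.*

For quadratic $F$, the eigenbasis gives $V_T(g)\le\|g_0\|^2$. The factor $\sqrt{\log T}$ is therefore caused by nonlinearity of the gradient.

## A Related Work

**Diagonal linear networks.** Gradient flow on these models is a mirror flow (Woodworth et al., 2020). Even et al. (2023) treat two-layer GD as mirror descent with a varying potential. The potential in our Lemma 1 is the Bregman divergence of the mirror flow.

Berthier (2023) proves incremental learning for anti-correlated features. Pesme and Flammarion (2023) describe the saddle-to-saddle limit for data in general position, and Zhao et al. (2026) extend it to deep networks. Berthier (2025) relates the averaged trajectory to the lasso path, and Berthier and Pillaud-Vivien (2026) treat general mirror flows. Our lower bound uses the mechanism from these works, in which a feature activates when its accumulated correlation with the residual reaches a threshold. We need a finite-step version with explicit errors, which we prove directly.

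Pesme and Flammarion also bound the path length independently of the initialization scale for fixed data. This is consistent with Theorem 3, whose worst-case dictionary depends on $\alpha$.

**Trajectories of convex functions.** Manselli and Pucci (1991) bound the length of steepest descent curves in terms of the dimension. Gupta et al. (2021) obtain the sharp factor $\min\{\sqrt d,\sqrt{\log\kappa}\}$ for quadratics with condition number $\kappa$. These results concern the iterates, while Theorem 4 concerns the gradients. Daniilidis et al. (2010) construct convex functions with infinitely spiraling gradient curves, and Bolte and Pauwels (2022) give related counterexamples.

Controlling changes of velocity by dissipated energy is familiar from the numerical analysis of gradient flows (Nochetto et al., 2000). Our dyadic chaining is in the spirit of the Rademacher–Menshov inequality. To our knowledge, the $\sqrt{\log T}$ bounds and their sharpness are new.

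## B Proofs for General Framework

We use two standard inequalities for a nonnegative convex function with 1-Lipschitz gradient (see Nesterov, 2004, Theorem 2.1.5):

$$
R(f)\ge R(g)+\langle\nabla R(g),f-g\rangle+\tfrac12\|\nabla R(f)-\nabla R(g)\|^2,\qquad \|\nabla R(f)\|^2\le2R(f). \tag{2}
$$

### B.1 One-step Dynamics

For $a\in\mathbb R^m$ with $a\ge0$, define

$$
W_a(\theta)=\sum_j\int_{a_j}^{\theta_j}\frac{\xi^l-a_j^l}{l\,\xi^{l-1}}\,d\xi\ \ge0 .
$$

**Lemma 1.** *Suppose that $\theta_t>0$ satisfies the inequalities of Assumption 1. Then $\theta_{t+1}>0$, and for every $a\ge0$,*

$$
\eta\|J_t^*r_t\|^2\le\tfrac54(\mathcal L_t-\mathcal L_{t+1}), \tag{3}
$$

$$
W_a(\theta_{t+1})-W_a(\theta_t)\le\eta\langle f_t-f_a,r_t\rangle+0.6\,\eta^2\big(\|J_t^*r_t\|^2+\|J_a^*r_t\|^2\big). \tag{4}
$$

*Proof.* We omit the subscript $t$ and mark the next iterate by $+$. Every $\xi$ between $\theta_j$ and $\theta_j^+$ satisfies $|\xi/\theta_j-1|\le1/(10l)$. Hence $\theta^+>0$, and both $(\xi/\theta_j)^{l-1}$ and $(\xi/\theta_j)^l$ lie in $[0.9,1.11]$.

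Put $g=J^*r$. By the mean value theorem, $f^+-f=\eta J(\kappa_jg_j)_j$ with $\kappa_j\in[0.9,1.11]$. Therefore

$$
\mathcal L^+-\mathcal L\le-\langle r,f^+-f\rangle+\tfrac12\|f^+-f\|^2\le(-0.9+0.07)\,\eta\|g\|^2,
$$

which proves (3).

Let $w_j$ be the $j$th integrand of $W_a$. Then $w_j(\theta_j)(\theta_j^+-\theta_j)=\eta(\beta_j(\theta)-\beta_j(a))c_j$. For $\xi$ as above,

$$
w_j'(\xi)\,\theta_j^{2l-2}=\Big(\frac1l+\frac{l-1}l\frac{a_j^l}{\xi^l}\Big)\theta_j^{2l-2}\le\frac{10}9\max\{a_j,\theta_j\}^{2l-2}.
$$

The second-order Taylor remainder in coordinate $j$ is thus at most $0.6\,\eta^2(\theta_j^{2l-2}+a_j^{2l-2})c_j^2$. Summing over $j$ proves (4). $\square$

### B.2 Proof of Proposition 1

Monotonicity of the loss follows from (3). For $s\le u<t$, inequality (2) gives

$$
\langle f_u-f_s,r_u\rangle\le\mathcal L_s-\mathcal L_u-\tfrac12\|r_u-r_s\|^2 .
$$

By (3) and Assumption 1,

$$
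\eta\|J_s^*r_u\|^2\le2\eta\|J_s^*r_s\|^2+2\eta\|J_s\|^2\|r_u-r_s\|^2\le2.5(\mathcal L_s-\mathcal L_{s+1})+0.2\|r_u-r_s\|^2 .
$$

Applying (4) with $a=\theta_s$, we obtain

$$
\begin{aligned}
\frac{W_a(\theta_{u+1})-W_a(\theta_u)}\eta
&\le(\mathcal L_s-\mathcal L_u)+0.75(\mathcal L_u-\mathcal L_{u+1})+1.5(\mathcal L_s-\mathcal L_{s+1})-0.38\|r_u-r_s\|^2\\
&\le2.5(\mathcal L_s-\mathcal L_t)-0.38\|r_u-r_s\|^2 .
\end{aligned}
$$

The left sides sum over $u$ to $W_a(\theta_t)/\eta\ge0$. Since $2.5/0.38<7$, the result follows. $\square$

### B.3 Proof of Theorem 1

By Proposition 1 and (2), it suffices to apply the next lemma with $x_t=r_t$ and $E_t=7\mathcal L_t$.

**Lemma 2.** *Let $T\ge1$ and $E_0\ge\dots\ge E_{T+1}\ge0$. Suppose that $x_0,\dots,x_T$ lie in a Hilbert space, $\|x_t\|^2\le E_0$ for all $t$, and*

$$
\frac1{t-s}\sum_{u=s}^{t-1}\|x_u-x_s\|^2\le E_s-E_t\qquad(0\le s<t\le T+1). \tag{5}
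$$

*Then $V_T(x)\le220\,E_0\sqrt{\log_2(T+1)}$.*

*Proof.* **Step 1: One scale.** Let $s<t<h\le T+1$ with $h-s\le3(h-t)$. Take the root mean square over $u\in\{t,\dots,h-1\}$ in $\|x_s-x_t\|\le\|x_s-x_u\|+\|x_u-x_t\|$. By (5),

$$
\|x_s-x_t\|\le\sqrt{3(E_s-E_h)}+\sqrt{E_t-E_h}\le3\sqrt{E_s-E_h}. \tag{6}
$$

**Step 2: Chaining.** For arbitrary $s<t<h\le T+1$, let $n=\lceil\log_2\frac{h-s}{h-t}\rceil$. Set $s_{-1}=h$, $s_i=h-2^i(h-t)$ for $0\le i<n$, and $s_n=s$. Inequality (6) applies to $(s_i,s_{i-1},s_{i-2})$ for each $1\le i\le n$. Moreover,

$$
\sum_{i=2}^n(E_{s_i}-E_{s_{i-2}})\le2(E_s-E_t).
$$

Separating $i=1$ and applying Cauchy–Schwarz to the other $n-1$ terms gives

$$
\|x_s-x_t\|\le3\sqrt{E_s-E_h}+3\sqrt{2(E_s-E_t)\log_2\frac{h-s}{h-t}} . \tag{7}
$$

**Step 3: Averaging over the endpoint $h$.** Fix an increasing sequence $(t_k)$ in $\{0,\dots,T\}$. Put

$$
\lambda_k=\|x_{t_k}-x_{t_{k-1}}\|,\qquad e_k=E_{t_{k-1}}-E_{t_k}.
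$$

The indices with $\lambda_k^2\le72(E_{t_{k-1}}-E_{t_k+1})$ contribute at most $144E_0$ to $\sum_k\lambda_k^2$. Let $\mathcal K$ be the set of remaining indices.

For $\xi\le E_0$, define $h(\xi)=\max\{h\le T+1:E_h\ge\xi\}$. For $k\in\mathcal K$, let

$$
I_k=[E_{t_k+1}-\lambda_k^2/72,\ E_{t_k+1}]\subseteq[-E_0/18,\ E_0],
$$

where the inclusion uses $\lambda_k^2\le4E_0$. If $\xi\in I_k$, then $h(\xi)>t_k$ and $E_{t_{k-1}}-E_{h(\xi)}\le\lambda_k^2/36$. In (7) for $(t_{k-1},t_k,h(\xi))$, the first term is therefore at most $\lambda_k/2$. Hence

$$
\lambda_k^2\le72\,e_k\log_2\frac{h(\xi)-t_{k-1}}{h(\xi)-t_k}.
$$

Integrating over $I_k$ yields

$$
\lambda_k^2\le72\sqrt{e_kA_k},\qquad A_k=\int_{I_k}\log_2\frac{h(\xi)-t_{k-1}}{h(\xi)-t_k}\,d\xi .
$$

For fixed $\xi$, the logarithms over all $k$ with $t_k<h(\xi)$ are positive and telescope to at most $\log_2(T+1)$. Thus $\sum_{k\in\mathcal K}A_k\le\frac{19}{18}E_0\log_2(T+1)$. Since $\sum_ke_k\le E_0$, Cauchy–Schwarz gives

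$$
\sum_{k\in\mathcal K}\lambda_k^2\le74\,E_0\sqrt{\log_2(T+1)} .
$$

Adding $144E_0$ completes the proof. $\square$

### B.4 Proof of Theorem 2

Throughout this section, $C$ and the constants in $O(\cdot)$ depend only on $l$. Write $z_{t,j}=z(\theta_{t,j})$. We call feature $j$ *dormant* at time $t$ if $z_{t,j}>\sqrt S$, and *awake* otherwise. For $S\ge1$, a dormant feature has $\beta_j\le S^{-1/2}$.

Define $\chi(c)=\eta^{-1}\log(1+\eta c)$ if $l=2$, and $\chi(c)=c$ if $l\ge3$. For the step-sizes considered here, $\chi(0)=0$ and $0.9\le\chi'\le1.1$ on $[-8,8]$.

#### Estimates for normalized instances

**Lemma 3.** *Consider a normalized instance, $\eta\le10^{-5}l^{-2}$, and an initial point of level $S$. Suppose that $m\le\sqrt S/4$ and that $S$ exceeds a constant depending only on $l$.*

*(a) Assumption 1 holds at all times, $\mathcal L_0\le2$, and $|c_{t,j}|\le8$.*

*(b) If $a\ge0$, $\sum_j\beta_j(a)\le4$, and $J_a^*r_a=0$, then for $s\le t$,*

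$$
0.9\,\eta\sum_{u=s}^{t-1}\|f_u-f_a\|^2\le Cm+\sum_j\beta_j(a)z_{s,j}+\eta\sum_{u=s}^{t-1}\langle f_u,r_a\rangle .
$$

*(c) For $t\ge1$, we have $\|f_t-f^\star\|^2\le5S/(\eta t)$.*

*(d) We have $|z_{t+1,j}-z_{t,j}|\le1$. For $t\le2S/\eta$,*

$$
z_{t,j}=S-\eta\sum_{u<t}\chi(c_{u,j})+O(S^{3/4}).
$$

*Proof.* (a) All features are initially dormant, so $\|f_0\|\le4m/\sqrt S\le1$ and $\|r_0\|\le2$. Suppose that $\theta_t>0$ and $\|r_t\|\le2$. Then $|c_{t,j}|\le8$ and $\frac14\sum_j\beta_j(\theta_t)\le\langle f_t,f^\star\rangle\le3$. Consequently $\sum_j\theta_{t,j}^l\le12l$ and $\theta_{t,j}^{l-2}\le12l$, so

$$
\|J_t\|^2\le16\sum_j\theta_{t,j}^{2l-2}\le16(12l)^2,\qquad l\,\theta_{t,j}^{l-2}|c_{t,j}|\le96l^2. \tag{8}
$$

Assumption 1 thus holds at time $t$, and Lemma 1 continues the induction. Summing (3) also gives

$$
\eta\sum_{t\ge0}\|J_t^*r_t\|^2\le2.5. \tag{9}
$$

(b) Since $f_a=J_aa/l$, we have $\langle f_a,r_a\rangle=0$. Hence

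$$
\langle f_u-f_a,r_u\rangle=\langle f_u,r_a\rangle-\|f_u-f_a\|^2.
$$

The first bound in (8) also holds for $J_a$, so $\eta\|J_a^*r_u\|^2=\eta\|J_a^*(f_a-f_u)\|^2\le0.1\|f_u-f_a\|^2$. Because $z'(\xi)=-\xi^{1-l}$ and all coordinates are bounded,

$$
W_a(\theta_s)=\sum_j\frac{\theta_{s,j}^2-a_j^2}{2l}+\sum_{j:\,a_j>0}\beta_j(a)\big(z_{s,j}-z(a_j)\big)\le Cm+\sum_j\beta_j(a)z_{s,j}.
$$

Now sum (4), using (9) and $W_a\ge0$.

(c) Choose $a\ge0$ with $f_a=f^\star$. Taking the inner product with $f^\star$ shows that $\sum_j\beta_j(a)\le4$. Part (b) and monotonicity of the loss give

$$
0.9\,\eta t\|f_t-f^\star\|^2\le Cm+4(S+\sqrt S)\le4.5S.
$$

(d) By the mean value theorem, $|z_{t+1,j}-z_{t,j}|\le\eta|c_{t,j}|/0.9\le1$. For $l=2$, the increment is exactly $-\eta\chi(c_{t,j})$. For $l\ge3$, it is $-\eta c_{t,j}+O(\eta^2\theta_{t,j}^{l-2}c_{t,j}^2)$. To sum these errors, put $\zeta=S^{-1/(2l-2)}$ and use $\theta^{l-2}\le\zeta^{l-2}+\zeta^{-l}\theta^{2l-2}$. By (9),

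$$
\eta\sum_{u<t}\theta_{u,j}^{l-2}c_{u,j}^2\le128S\zeta^{l-2}+2.5\zeta^{-l}=O(S^{l/(2l-2)})=O(S^{3/4}).
$$

The initial error is at most $\sqrt S$. $\square$

#### The helix

Identify $\mathcal H$ isometrically with $\mathbb R^3$, and let $f^\star=(0,0,1)$. Set $m=10^4N^2$ and $\delta=1/(4m)$. Let $p_0=0$, and for $1\le k\le m$ define

$$
q_k=\tfrac14+k\delta,\qquad b_k=\sqrt{q_k(1-q_k)},\qquad p_k=\big(b_k\cos(k\sqrt\delta),\ b_k\sin(k\sqrt\delta),\ q_k\big).
$$

Then $\|p_k\|^2=\langle p_k,f^\star\rangle=q_k\in[\frac14,\frac12]$ and $b_k\in[\frac{\sqrt3}4,\frac12]$. Put $\Gamma_{jk}=\langle p_j,f^\star-p_k\rangle$. In particular, $\Gamma_{j0}=q_j$ and $|\Gamma_{jk}|\le1$.

**Lemma 4.** *(a) For $1\le j,k\le m$,*

$$
|\Gamma_{jk}|\le\delta(j-k)^2,\qquad \Gamma_{jk}\ge\delta/2\ \text{ if }j>k,\qquad \Gamma_{jk}\le-\delta/4\ \text{ if }j=k-1 .
$$

*(b) The target $f^\star$ is a nonnegative combination of the $p_k$.*

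*(c) If $\|\phi\|=1$ and $\langle\phi,f^\star\rangle^2\le1/2$, then $(\langle p_k,\phi\rangle)_{1\le k<m}$ makes $N$ swings of size $0.58$.*

*Proof.* (a) Let $n=|j-k|$. The function $\sqrt{q(1-q)}$ is 1-Lipschitz on $[\frac14,\frac12]$, so

$$
\|p_j-p_k\|^2=(q_j-q_k)^2+(b_j-b_k)^2+4b_jb_k\sin^2(n\sqrt\delta/2)\le2\delta^2n^2+\tfrac14\delta n^2\le\tfrac12\delta n^2 .
$$

All three claims follow from $2\Gamma_{jk}=\|p_j-p_k\|^2+(j-k)\delta$.

(b) The angles $k\sqrt\delta$ increase to $50N$ in steps of $1/(200N)$. Some convex combination of the $p_k$ therefore has zero first two coordinates. It is a positive multiple of $f^\star$.

(c) Write $\phi=(\kappa\cos\omega,\kappa\sin\omega,\phi_3)$ with $\kappa\ge1/\sqrt2$ and $\omega\in[\pi,3\pi)$. Then

$$
\langle p_k,\phi\rangle=\kappa b_k\cos(k\sqrt\delta-\omega)+\phi_3q_k .
$$

For $0\le i\le N$, choose $1\le k_i<m$ with $|k_i\sqrt\delta-\omega-i\pi|\le\sqrt\delta/2$. At $k_i$, the first term has sign $(-1)^i$ and absolute value at least $0.3$. Between consecutive $k_i$, the second term changes by at most $\sqrt\delta(\pi+\sqrt\delta)<0.02$. $\square$

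#### The dictionary

Let $\rho=10^{-3}$. We will scale the features so that GD spends about $\rho^kS/\eta$ iterations near $p_k$. For each $j$, the function

$$
\sigma\longmapsto\sum_{k=0}^{j-1}\rho^k\chi(\sigma\Gamma_{jk})
$$

is at most $1.1(\frac12+2\rho)<1$ at $\sigma=1$, and at least $0.9\cdot\frac54>1$ at $\sigma=5$. Choose $\sigma_j\in[1,5]$ at which it equals 1, and set $\psi_j=\sigma_jp_j$. This instance is normalized, so Lemma 3 proves the first assertion of the theorem when $C_l$ is large enough.

Define $v_{jk}=\chi(\sigma_j\Gamma_{jk})$. By construction and Lemma 4(a),

$$
\sum_{k<j}\rho^kv_{jk}=1,\qquad v_{jj}=0,\qquad |v_{jk}|\le6, \tag{10}
$$

$$
v_{jk}\ge0.4\delta\ \ (0\le k<j),\qquad v_{j,j+1}\le-0.2\delta,\qquad |v_{jk}|\le6\delta(j-k)^2\ \ (k\ge1). \tag{11}
$$

#### The phases

Set $\tau_0=0$. Let $\tau_{k+1}$ be the first time $t\ge\tau_k$ at which a feature outside $\{k-1,k\}$ is awake, or $T$ if there is no such time before $T$. *Phase $k$* consists of the iterations $\tau_k\le u<\tau_{k+1}$. Its deviation from the intended duration is

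$$
d_k=\eta(\tau_{k+1}-\tau_k)-\rho^kS .
$$

Let $\epsilon_0=C'mS^{3/4}$, with $C'=C'(l)$ chosen below, and let $\epsilon_k=\rho^{-k}\epsilon_0/\delta$ for $k\ge1$. For sufficiently large $C_l$, the hypothesis $S\ge\exp(C_lN^2)$ ensures that

$$
\epsilon_0+6\sum_{k=0}^m\epsilon_k\le\nu:=0.01\,\delta\rho^mS. \tag{12}
$$

Indeed, the ratio of the left side to $\nu$ is $O(m^3\rho^{-2m}S^{-1/4})$.

We prove by induction, for $0\le k<m$, that

$$
|d_k|\le\epsilon_k\quad\text{and feature }k+1\text{ is awake at time }\tau_{k+1}. \tag{13}
$$

Assume that (13) holds for all indices below $k$.

**Step 1: The model stays near $p_i$ in phase $i\le k$.** Apply Lemma 3(b) with $\beta_i(a)=1/\sigma_i$ and all other coordinates of $a$ zero. For $i=0$, take $a=0$. Then $f_a=p_i$ and $J_a^*r_a=0$. If $i\ge1$, feature $i$ is awake at $\tau_i$. In either case, $\sum_j\beta_j(a)z_{\tau_i,j}\le\sqrt S$.

During phase $i$,

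$$
\langle f_u,r_a\rangle=\sum_j\beta_j(\theta_u)\sigma_j\Gamma_{ji}\le5m/\sqrt S,
$$

because the terms $j=i-1,i$ are nonpositive and all other features are dormant. Since $\eta T\le2S$, we conclude that

$$
\eta\sum_{\tau_i\le u<\tau_{i+1}}\|f_u-p_i\|^2\le Cm\sqrt S. \tag{14}
$$

In phase $i$, we also have $|\chi(c_{u,j})-v_{ji}|\le4.4\|f_u-p_i\|$. By (14) and Cauchy–Schwarz, $\eta$ times the sum of these errors over phases $0,\dots,k$ is $O(mS^{3/4})$. Lemma 3(d) now gives, for every $j$,

$$
\Big|z_{\tau_{k+1},j}-S+\sum_{i\le k}(\rho^iS+d_i)v_{ji}\Big|\le\epsilon_0-\sqrt S. \tag{15}
$$

This fixes $C'$. The estimate did not use the bounds on the $d_i$, and its constant is independent of $k$.

**Step 2: Phase $k$ is not too long.** For $j=k+1$, equations (10) and (15) imply

$$
|z_{\tau_{k+1},k+1}+d_kv_{k+1,k}|\le Q_k-\sqrt S,\qquad Q_k:=\epsilon_0+\sum_{i<k}\epsilon_iv_{k+1,i}. \tag{16}
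$$

We claim that $Q_k\le\epsilon_kv_{k+1,k}$. For $k=0$, this follows from $v_{10}=1$. For $k\ge1$, (10) and (11) give

$$
\frac{Q_k}{v_{k+1,k}}\le\frac{7\epsilon_0}{0.4\delta}+15\sum_{i=1}^{k-1}(k+1-i)^2\epsilon_i\le\Big(17.5\rho+15\sum_{n\ge1}(n+1)^2\rho^n\Big)\epsilon_k\le\epsilon_k .
$$

If phase $k$ is nonempty, feature $k+1$ is dormant at time $\tau_{k+1}-1$, so $z_{\tau_{k+1},k+1}\ge0$. Then (16) yields $d_k\le\epsilon_k$. The same inequality is trivial for an empty phase. By (12), $\eta\tau_{k+1}<1.5S$. Hence $\tau_{k+1}<T$, and some feature outside $\{k-1,k\}$ is awake at $\tau_{k+1}$.

**Step 3: This feature is $k+1$.** For $j\ge k+2$, all $v_{ji}$ with $i\le k+1$ are positive. Using $d_i\le\epsilon_i$, (10)–(12), and (15), we get

$$
z_{\tau_{k+1},j}-\sqrt S\ge\rho^{k+1}Sv_{j,k+1}-\nu\ge0.4\,\delta\rho^mS-\nu>0 .
$$

For $j\le k-2$, the terms $\rho^iSv_{ji}$ with $i\le j$ sum to $S$. We have $|d_i|\le\epsilon_i$ for $i<k$, and $0\le\rho^kS+d_k\le\rho^kS+\epsilon_k$. Therefore

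$$
z_{\tau_{k+1},j}-\sqrt S\ge\delta\rho^{j+1}S\Big(0.2-6\sum_{n\ge2}n^2\rho^{n-1}\Big)-\nu\ge0.17\,\delta\rho^mS-\nu>0 .
$$

All these features are dormant, so feature $k+1$ is awake. Substituting $z_{\tau_{k+1},k+1}\le\sqrt S$ into (16) gives $d_k\ge-\epsilon_k$. This proves (13).

#### Counting the swings

By (12) and (13), each phase $k<m$ has at least $\rho^kS/(2\eta)$ iterations. By (14), it contains a time $t_k$ with

$$
\|f_{t_k}-p_k\|^2\le Cm\rho^{-m}S^{-1/2}\le10^{-4},
$$

after increasing $C_l$ if necessary. In any orthonormal basis of $\mathbb R^3$, at least two vectors satisfy $\langle\phi,f^\star\rangle^2\le1/2$. By Lemma 4(c), each of their coefficients makes $N$ swings of size at least $0.56$ before time $T$. $\square$

### B.5 Proof of Proposition 2

Take the instance of Theorem 2 with $\theta_0=e^{-S}\mathbf 1$, and write $f^\star=\sum_j\beta_j^\star\psi_j$ with $\beta^\star\ge0$. Adjoin orthonormal vectors $e_{ji}$, for $1\le j\le m$ and $1\le i\le M$, that are orthogonal to $\mathbb R^3$. Set

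$$
\psi_{ji}=\psi_j+Ke_{ji},\qquad K=4/\sqrt\mu .
$$

These vectors are linearly independent, and their pairwise cosines have absolute value at most $16/K^2=\mu$.

Let $\bar\psi_j=M^{-1}\sum_i\psi_{ji}$. Use the target $\sum_j\beta_j^\star\bar\psi_j$, and initialize every parameter at $e^{-S}/\sqrt M$. By symmetry, the parameters in group $j$ keep a common value $\vartheta_j/\sqrt M$, and $\vartheta$ follows (GD) for the dictionary $(\bar\psi_j)$.

Since $\|\bar\psi_j-\psi_j\|=K/\sqrt M$, the first $T$ iterations converge to those of the original instance as $M\to\infty$. The Jacobian of the enlarged model has norm at most $4\|\vartheta\|+K\|\vartheta\|/\sqrt M$. By (8), Assumption 1 therefore holds for large $M$. In the original instance, $\mathcal L_0<2$ and $V_T(f)\ge0.56^2N>N/4$, so these inequalities also persist. $\square$

## C Proofs for Applications

### C.1 Proof of Theorem 3

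Let $T=\lceil100S/\eta\rceil$. By Lemma 3(c), $\|f_t-f^\star\|<1/4$ for all $t\ge T$. In a sequence of swings of size $1/2$, at most one of the times can therefore exceed $T$. Lemma 3(a) and Theorem 1 give

$$
N(\Phi)\le1+4V_T(f)=O(\sqrt{\log S})
$$

for every basis $\Phi$. For the lower bound, apply Theorem 2 with $N=\lfloor\sqrt{\log S/C_l}\rfloor$. Its dictionary has $m=O(\log S)\le\sqrt S/4$ for large $S$. Finally, $\log S$ is of order $\log\log(1/\alpha)$ when $l=2$, and $\log(1/\alpha)$ when $l\ge3$. $\square$

### C.2 Proof of Proposition 3

The $j$th row evolves as $U_{t+1,j}=(1+\eta c_{t,j})U_{t,j}$, and $z(\|U_{0,j}\|)=S-\log\|B_j\|$. The Gaussian density bound and Markov's inequality give

$$
\mathbb P(\|B_j\|<e^{-\sqrt S})\le e^{-\sqrt S},\qquad \mathbb P(\|B_j\|>e^{\sqrt S})\le r'e^{-2\sqrt S}.
$$

By a union bound, the vector of initial row norms has level $S$ with the stated probability. Theorem 2 then applies. $\square$

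### C.3 Proof of Proposition 4

We follow the usual analysis under relative smoothness (Bauschke et al., 2017). Optimality of $x_{u+1}$ and the three-point identity (Chen and Teboulle, 1993) give

$$
\eta\langle\nabla F(x_u),x_{u+1}-x_s\rangle\le D_\Psi(x_s,x_u)-D_\Psi(x_s,x_{u+1})-D_\Psi(x_{u+1},x_u).
$$

The inner product equals $F(x_{u+1})-F(x_s)+D_F(x_s,x_u)-D_F(x_{u+1},x_u)$. Since $\eta D_F\le D_\Psi$,

$$
\eta D_F(x_s,x_u)\le\eta\big(F(x_s)-F(x_{u+1})\big)+D_\Psi(x_s,x_u)-D_\Psi(x_s,x_{u+1}).
$$

Taking $s=u$ shows that $F(x_t)$ is nonincreasing. By (2), $D_F(x_s,x_u)\ge\frac12\|r_u-r_s\|^2$ and $\|r_t\|^2\le2F(x_0)$. Summing over $s\le u<t$ gives (5) with $E_t=2F(x_t)$, and Lemma 2 applies. $\square$

### C.4 Proof of Theorem 4

**Upper bound.** The first inequality in (2) does not require nonnegativity. Adding it for the two orderings of $x_u$ and $x_{u+1}$ gives $\eta\langle g_u-g_{u+1},g_u\rangle\ge\|g_u-g_{u+1}\|^2$. Since $\eta\le1$, we obtain $\langle g_u,g_{u+1}\rangle\ge\|g_{u+1}\|^2$. In particular, $\|g_u\|$ is nonincreasing. By convexity,

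$$
\eta\sum_{u=s}^{t-1}\langle g_s,g_u\rangle\ge F(x_s)-F(x_t)\ge\eta\sum_{u=s}^{t-1}\langle g_{u+1},g_u\rangle\ge\eta(t-s)\|g_t\|^2 .
$$

Expanding $\|g_u-g_s\|^2$ now gives (5) with $E_t=2\|g_t\|^2$, and Lemma 2 applies.

**Lower bound.** Use the helix of Lemma 4, with $m=10^4N^2$ and $\rho=10^{-3}$. Form a sequence $(g_t)$ of $m$ consecutive blocks, where block $k$ repeats $p_k-f^\star$ exactly $n_k=\rho^{k-m}$ times. Its length is $n\le1000^m$. Starting from $x_0=0$ and $P_0=0$, define

$$
x_{t+1}=x_t-g_t,\qquad P_{t+1}=P_t-\|g_t\|^2 .
$$

Let $A_j$ be the affine function with gradient $p_j-f^\star$ that satisfies $A_j(x_t)=P_t$ throughout block $j$, including both endpoints. A step in block $k$ changes $P_t-A_j(x_t)$ by

$$
\langle p_j-p_k,\,p_k-f^\star\rangle=-\Gamma_{jk}.
$$

By Lemma 4(a), this difference decreases to zero before block $j$, and rises to at least $n_{j+1}\delta/4$ during block $j+1$. All later blocks together lower it by at most

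$$
n_{j+1}\delta\sum_{i\ge2}i^2\rho^{i-1}<n_{j+1}\delta/4.
$$

Hence $A_j(x_t)\le P_t$ for all $j$ and $0\le t\le n$. The convex function $P=\max\{A_1,\dots,A_m,P_n\}$ therefore satisfies $P(x_t)=P_t$ and $g_t\in\partial P(x_{t+1})$. It attains its minimum at $x_n$.

Let $F(x)=\min_y\{P(y)+\frac12\|x-y\|^2\}$. This function is convex, has 1-Lipschitz gradient, has the same minimizers as $P$, and satisfies $\nabla F(x)=x-\operatorname{prox}_P(x)$ (Moreau, 1965). Since $x_{t+1}=\operatorname{prox}_P(x_t)$, we have $\nabla F(x_t)=g_t$. Thus $(x_t)$ is a run of GD on $F$ with $\eta=1$.

Finally, $0<\|g_0\|\le1$, and Lemma 4(c) gives $V_T(g)\ge N/4$ whenever $T\ge1000^m$. Taking the largest admissible $N$, which is of order $\sqrt{\log T}$, completes the proof. $\square$
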